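# Well-Conditioned Inequality Constrained SQP Sub-Problems Can Be Solved Exactly in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many sequential quadratic programming (SQP) methods replace the inequality constrained sub-problem by an equality constrained one, because the latter is a single linear system. We show that a well-conditioned inequality constrained sub-problem can be solved exactly within the best operation bound known for that linear system. Let $\omega>2$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. A linear complementarity problem whose matrix is symmetric, with eigenvalues in a given interval $[\mu,\kappa\mu]$, $\mu>0$, is solved exactly by a randomized algorithm in an expected $O(n^\omega+\kappa^2n^2\log^{10}(n\kappa))$ real arithmetic operations. The bound does not depend on the right-hand side, and strict complementarity is not assumed. With $\kappa^4$ in place of $\kappa^2$, it extends to nonsymmetric strongly monotone problems and to strictly convex quadratic programs on a box. If the Hessian approximation satisfies fixed positive eigenvalue bounds and the normalized constraint gradients pass a determinant test with a fixed threshold, the SQP sub-problem on those constraints therefore costs $O(n^\omega)$ expected operations. The same class of sub-problems is P-hard.**

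***Index Terms*—SQP method, Equality constrained sub-problem, Linear complementarity problem, Absolute value equation, Fast matrix multiplication, Random projection**

## I. Introduction

For the nonlinear program

$$\min f(x)\quad \text{s.t.}\quad g_j(x)\le 0,\ j\in I,\qquad x\in\mathbb R^n, \tag{1}$$

an SQP method chooses a positive definite matrix $H$ and a working set $J\subseteq I$, and obtains its direction from

$$\min\ \nabla f(x)^Td+\tfrac12d^THd\quad\text{s.t.}\quad g_j(x)+\nabla g_j(x)^Td\le0,\ j\in J. \tag{2}$$

Active set solvers for (2), such as [2], pass through a sequence of equality constrained problems. A long line of work seeks to avoid this expense. Spellucci [3], Zhu, Zhang and Geng [4], and Luo, Chen, Luo and Zhu [1] use instead a sub-problem of the form

$$\min\ \nabla f(x)^Td+\tfrac12d^THd\quad\text{s.t.}\quad p_j+\nabla g_j(x)^Td=0,\ j\in J, \tag{3}$$

for suitable numbers $p_j$. The QP-free methods that follow [5] have the same aim. The price is that the signs of the multipliers must be controlled by other means, which is delicate when strict complementarity fails. Jian and Tang [6] obtain superlinear convergence without strict complementarity, but retain an inequality constrained sub-problem.

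This paper asks whether (2) is really more expensive than (3). The question takes a sharp form in the setting of [1]. There $H$ is uniformly positive definite and bounded, and $J$ is accepted only if the Gram determinant of its gradients exceeds a threshold. For normalized gradients, these two requirements bound the condition number of the dual of (2) independently of the dimension (Lemma 5.1). That dual is a linear complementarity problem

$$\lambda\ge0,\qquad M\lambda+q\ge0,\qquad \lambda^T(M\lambda+q)=0. \tag{4}$$

Problem (3) is solved exactly in $O(n^\omega)$ operations [7]. We want the same for (4) when the condition number $\kappa$ of $M$ is bounded.

Approximate solutions of (4) are cheap: accelerated projected gradient steps reach relative accuracy $\epsilon$ in $O(\sqrt\kappa\,n^2\log(1/\epsilon))$ operations. Even general linear programs can be approximated in roughly matrix multiplication time [8, 9]. However, the accuracy needed to read off the active set depends on the smallest nonzero multiplier or slack, which can be arbitrarily small.

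The known remedy is Tardos's variable fixing [10]. Granot and Skorin-Kapov [11] extended it to strictly convex quadratic programs, and Cui, Li and Miao [12] to separable convex ones. Dadush, Natura and Végh [13] combined it with fast approximate solvers, obtaining $O(mn^{\omega+1})$ operations, up to logarithms of $n$ and of a condition number, for linear programs with $m$ equations. A recent reduction from exact to approximate solution for discounted Markov decision processes is [14].

The difficulty with variable fixing is that one approximate solution may settle only one variable. Applied to (4) with gradient steps and Schur complements, the scheme costs $O(\sqrt\kappa\,n^3\log(n\kappa))$. Pivoting methods achieve $O(n^3)$ for special classes of matrices [15]. We know of no earlier bound below $n^3$ for the exact solution of (4), even when $\kappa\le2$.

Our main result concerns the absolute value equation

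$$z+R|z|=c,\qquad \|R\|\le1-\delta. \tag{5}$$

**Main Theorem.** *Given $R$, $c$ and $\delta\in(0,1]$ as in (5), a randomized algorithm returns the exact solution in an expected*

$$O\big(n^\omega+\delta^{-4}n^2\log^{10}(n/\delta)\big)$$

*real arithmetic operations. Here $\omega\in(2,3]$ is any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.*

For (4) with $M$ symmetric positive definite, this gives $O(n^\omega+\kappa^2n^2\log^{10}(n\kappa))$. For any fixed $\epsilon>0$, the bound is $O(n^\omega)$ when $\kappa\le n^{(\omega-2)/2-\epsilon}$. It is subcubic when $\omega<3$ and $\kappa\le n^{1/2-\epsilon}$. One may take $\omega=2.372$ [16], and a recent preprint [17] announces that any $\omega>9/4$ is admissible.

The obstacle is that variables must be eliminated in roughly decreasing order of magnitude, and each elimination may be needed to reveal the next variable. Fast block elimination does not apply directly to such an adaptive order. We overcome this in three steps.

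1) Finding the next $k$ variables is a sparse recovery problem, for which about $k$ random combinations of the rows suffice. This leads to a binary tree of progressively smaller row sketches.

2) Sketching destroys the square structure of (5). We retain instead a quadratic inequality that survives both sketching and elimination, and that makes the recovery problem strongly convex along sparse directions.

3) The recovery iterations need more rows than the eliminations do. We run them on an ancestor in the tree, which keeps $\delta$ out of the term $n^\omega$.

Several ingredients are known. The relation between (4) and (5) is classical [18], and fixing large variables is the idea of [10]. The block recursion resembles that of Bunch and Hopcroft [7]. Storjohann and Yang [19] use random combinations to select pivots in exact linear algebra. The embedding argument is the usual one for restricted isometries [20], and the inner iteration is a variant of greedy sparse optimization [21]. The contribution is their combination through steps 1)–3), and the resulting bound.

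Section II describes the algorithm, Section III proves that it reaches the exact solution, and Section IV counts its operations. Section V returns to (2) and proves the hardness result.

## II. Description of Algorithm

We work under the following assumptions.

**H2.1** The matrix $R\in\mathbb R^{n\times n}$, $n\ge 2$, satisfies $\|R\|\le1-\delta$, where $\delta\in(0,1]$ is given.

**H2.2** Arithmetic operations, square roots and comparisons of real numbers, and random bits, have unit cost. Matrices of order $n$ can be multiplied in $O(n^\omega)$ operations, where $\omega\in(2,3]$ is fixed.

Norms are Euclidean, and constants in $O(\cdot)$ may depend on $\omega$. The map $z\mapsto c-R|z|$ is a contraction, so (5) has a unique solution $z^*$. After padding $R$ and $c$ with zeros, we may assume $n=2^D$.

For an index set $U$ we use vectors $h=(x,s)\in\mathbb R^U\times\mathbb R^U$ and put $\beta(h)=x^Ts$. The *support* of $h$ is the set of $i$ with $(x_i,s_i)\ne0$. We call $h$ *$j$-sparse* if its support has at most $j$ elements. For $y\in\mathbb R^U$, let $w(y)=(y^+,y^-)$ consist of its positive and negative parts. Then

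$$\beta(w(y))=0,\qquad \|w(y)-w(y')\|\le\|y-y'\|.$$

With $C=\frac12[\,R+I,\ R-I\,]$, equation (5) reads $Cw(z^*)=c/2$.

**Lemma 2.1** *We have $\|C\|\le1$, and for every $h$,*

$$\|Ch\|^2+\tfrac{\delta}{2}\beta(h)\ge\tfrac{\delta^2}{12}\|h\|^2. \tag{6}$$

**Proof.** Put $u=(x+s)/2$ and $v=(x-s)/2$. Then

$$Ch=v+Ru,\qquad \beta(h)=\|u\|^2-\|v\|^2,\qquad \|h\|^2=2\|u\|^2+2\|v\|^2.$$

In particular $\|Ch\|\le\|u\|+\|v\|\le\|h\|$. Next, $\|v\|\le(1-\delta)\|u\|+\|Ch\|$. By convexity of the square,

$$\|v\|^2\le(1-\delta)\|u\|^2+\|Ch\|^2/\delta,$$

and hence $\delta\beta(h)\ge\delta^2\|u\|^2-\|Ch\|^2$. The same bound on $\|v\|$ gives $\|h\|^2\le6\|u\|^2+4\|Ch\|^2$. Therefore

$$2\|Ch\|^2+\delta\beta(h)\ge\delta^2\|u\|^2+\|Ch\|^2\ge\delta^2\|h\|^2/6.\qquad\blacksquare$$

We use one standard probabilistic fact, which follows from [22, Theorem 4.6.1].

**Fact.** *There is an absolute integer $c_0\ge1$ with the following property. Let $V$ be a subspace of dimension at most $j$, where $j\ge1$, and let $\eta,p\in(0,1)$. Let $S$ have $r\ge c_0\eta^{-2}(j+\ln(1/p))$ rows and independent, uniformly random entries $\pm r^{-1/2}$. Then, with probability at least $1-p$,*

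$$(1-\eta)\|v\|^2\le\|Sv\|^2\le(1+\eta)\|v\|^2\quad\text{for all }v\in V.$$

The parameters of the algorithm are

$$\gamma=\frac\delta4,\qquad \alpha=\frac{\delta^2}{24},\qquad \Lambda=\frac{64n}{\delta},\qquad T=\Big\lceil\frac5\alpha(2D+7)\lceil\log_2\Lambda\rceil\Big\rceil,$$

$$k_d=n/2^d\ \ (0\le d\le D),\qquad r_0=n,\qquad r_d=144c_0d^5k_d\ \ (1\le d\le D).$$

Let $\ell$ be the least integer with $2^\ell\ge T+2$.

The algorithm builds a binary tree. A *node* of depth $d$ is a triple $(U,A,b)$. Here $U\subseteq\{1,\dots,n\}$, $b\in\mathbb R^{r_d}$, and $A$ has $r_d$ rows and two columns $A_i^+,A_i^-$ for each $i\in U$. These columns multiply $x_i$ and $s_i$, respectively. The *size* of the node is $k_d$. The root is $(\{1,\dots,n\},C,c/2)$. Three operations act on a node.

**Elimination.** Given $P\subseteq U$ and signs $\chi_i$, $i\in P$, let $B$ be the matrix with columns $A_i^{\chi_i}$, $i\in P$. Put

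$$U'=U\setminus P,\qquad B^\dagger=(B^TB)^{-1}B^T,\qquad \Pi=I-BB^\dagger.$$

If $P=\emptyset$, then $\Pi=I$. If $B^TB$ is singular, the run is aborted. Let $A_{U'}$ consist of the columns belonging to $U'$. When $d<D$, draw a fresh $r_{d+1}\times r_d$ matrix $S$ as in the Fact and form the child

$$(U',\ S\Pi A_{U'},\ S\Pi b). \tag{7}$$

**Lifting.** After an elimination, the *lift* of $y\in\mathbb R^{U'}$ is the vector in $\mathbb R^U$ that equals $y$ on $U'$ and $\chi_it_i$ at $i\in P$, where

$$t=B^\dagger\big(b-A_{U'}w(y)\big). \tag{8}$$

**Refinement.** Let the node have depth $d$ and size $k$, and let $y\in\mathbb R^U$. Its *anchor* $(\hat U,\hat A,\hat b)$ is its ancestor of depth $\max\{d-\ell,0\}$; the root is its own anchor. Define

$$\Phi(w)=2\|\hat Aw-\hat b\|^2+\gamma\beta(w). \tag{9}$$

1) Keep the $k$ entries of $y$ of largest magnitude and set the others to zero. Lift the result, edge by edge, to a vector $\tilde y\in\mathbb R^{\hat U}$. Put $w^0=w(\tilde y)$. Let $W_0$ consist of $\hat U\setminus U$ and the $k$ kept indices.

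2) For $t=0,\dots,T-1$, compute $p=\big(w^t-\frac1{10}\nabla\Phi(w^t)\big)^+$. Obtain $W_{t+1}$ from $W_t$ by adding the $k$ indices of $\hat U\setminus W_t$ at which the pair of entries of $p$ has the largest norm, or all of them if fewer remain. Let $w^{t+1}$ equal $p$ on $W_{t+1}$ and zero elsewhere.

3) Write the last iterate as $w^{\rm fin}=(x,s)$. Return the vector $(x-s)_U$ and the number $\varphi=\Phi(w^{\rm fin})$.

Ties are broken arbitrarily throughout.

**Algorithm A** (at a node $(U,A,b)$ of size $k$):

**Step 1.** If $k=1$, put $y=0$. Otherwise form a child with $P=\emptyset$, and let $y$ be the output of Algorithm A at that child.

**Step 2.** Refine $y$, obtaining $(y^1,\varphi_1)$.

**Step 3.** Let $P$ be the set of the $\lceil k/2\rceil$ indices with largest $|y_i^1|$. Let $\chi_i$ be the sign of $y^1_i$, taking $+$ at zero. Eliminate $P$ with these signs.

**Step 4.** If $k=1$, put $y=0\in\mathbb R^{U'}$. Otherwise let $y$ be the output of Algorithm A at the child formed in Step 3.

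**Step 5.** Lift $y$ to $\mathbb R^U$ and refine it, obtaining $(y^2,\varphi_2)$.

**Step 6.** Return $y^1$ if $\varphi_1\le\varphi_2$, and $y^2$ otherwise.

A *run* is one call at the root. We test its output in (5), and start a new run if the test fails or the run aborts.

On the path from a node of size $\hat k$ to a descendant of size $k$, at most $\hat k/2+\hat k/4+\dots+k=\hat k-k$ indices are eliminated. In particular $|U|\ge k$ at every node, so the selections above are possible.

The signs chosen in Step 3 may be wrong. The next lemma holds whether or not they are.

**Lemma 2.2** *With probability at least $1/2$, a run does not abort and every node $(U,A,b)$ of size $k$ satisfies*

$$\|Ah\|^2\le2\|h\|^2,\qquad \|Ah\|^2+\gamma\beta(h)\ge\alpha\|h\|^2 \tag{10}$$

*for all $2k$-sparse $h$. In that case $\|A\|\le2\sqrt n$ at every node, and $\|B^\dagger\|\le5/\delta$ in every elimination.*

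**Proof.** Put $\eta_d=1/(4d^2)$. Consider the creation of a node of depth $d\ge1$, and condition on everything that precedes the drawing of $S$. The matrix $F=\Pi A_{U'}$ is then fixed.

The images under $F$ of the $2k_d$-sparse vectors lie in at most $\binom n{2k_d}\le\exp(2dk_d)$ subspaces, each of dimension at most $4k_d$. Apply the Fact to each of them with $\eta=\eta_d$ and $p=\frac12 4^{-d}\exp(-2dk_d)$. This is allowed because $4k_d+\ln(1/p)\le9dk_d$. With probability at least $1-\frac124^{-d}$, we obtain

$$(1-\eta_d)\|Fh\|^2\le\|SFh\|^2\le(1+\eta_d)\|Fh\|^2 \tag{11}$$

for all $2k_d$-sparse $h$. There are at most $2^d$ nodes of depth $d$. Hence, with probability at least $1/2$, (11) holds at every node created. Assume this from now on.

Let $\theta_d=\prod_{j=1}^d(1-\eta_j)$ and $\Theta_d=\prod_{j=1}^d(1+\eta_j)$. Since $\sum_j\eta_j<1/2$, we have $\theta_d\ge1/2$ and $\Theta_d\le2$. We prove by induction that, at depth $d$ and for $2k_d$-sparse $h$,

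$$\|Ah\|^2\le\Theta_d\|h\|^2,\qquad \theta_d^{-1}\|Ah\|^2+\tfrac\delta2\beta(h)\ge\tfrac{\delta^2}{12}\|h\|^2. \tag{12}$$

At the root this is Lemma 2.1. Let $A$ have depth $d-1$, and let $A'=S\Pi A_{U'}$ be its child. The first inequality for $A'$ follows from (11) and $\|\Pi\|\le1$.

For the second, write $\Pi A_{U'}h=A_{U'}h+Bt=A\tilde h$. The vector $\tilde h$ extends $h$ by placing $t_i$ in the coordinate with sign $\chi_i$, and zero in the opposite coordinate, for each $i\in P$. Thus

$$\beta(\tilde h)=\beta(h),\qquad \|\tilde h\|\ge\|h\|.$$

Its support has at most $2k_d+k_d\le2k_{d-1}$ elements. By (11), $\theta_d^{-1}\|A'h\|^2\ge\theta_{d-1}^{-1}\|A\tilde h\|^2$. Applying (12) to $\tilde h$ completes the induction, and (12) implies (10).

By (10), each of the at most $2n$ columns of $A$ has squared norm at most $2$, so $\|A\|\le2\sqrt n$. Finally, $Bt=Ah$ for a $k$-sparse $h$ with $\beta(h)=0$ and $\|h\|=\|t\|$. Hence $\|Bt\|^2\ge\alpha\|t\|^2$. So no elimination aborts, and $\|B^\dagger\|\le\alpha^{-1/2}\le5/\delta$. ∎

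## III. Finite Convergence of Algorithm

In this section we fix a run for which the conclusions of Lemma 2.2 hold.

Call an elimination *correct* if $\chi_iz_i^*\ge0$ for all $i\in P$. Call a node *correct* if all eliminations on its path from the root are correct. For an index set $U$, let $\sigma_j(U)$ be the $(j+1)$-st largest of the numbers $|z_i^*|$, $i\in U$, with $\sigma_j(U)=0$ if $j\ge|U|$.

**Lemma 3.1** *Every correct node satisfies $Aw(z_U^*)=b$. If a correct elimination is applied to a correct node, and $\tilde y$ is the lift of $y\in\mathbb R^{U'}$, then*

$$\|\tilde y-z_U^*\|\le\Lambda\|y-z_{U'}^*\|.$$

**Proof.** The equation holds at the root. If it holds at a node and the elimination is correct, then

$$b=B|z_P^*|+A_{U'}w(z_{U'}^*).$$

Multiplying by $S\Pi$ gives the equation for the child (7). Substituting in (8) gives

$$t-|z_P^*|=B^\dagger A_{U'}\big(w(z_{U'}^*)-w(y)\big).$$

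By Lemma 2.2, lifting multiplies the error by at most $1+10\sqrt n/\delta\le\Lambda$. ∎

The next lemma shows that refinement reduces the error to the level of the entries of $z^*_U$ beyond the $k$ largest. It also shows that $\varphi$ measures the error down to that level.

**Lemma 3.2** *At a correct node of size $k$, put $\sigma=\sigma_k(U)$. If refining $y\in\mathbb R^U$ returns $(y^{\rm new},\varphi)$, then $\varphi\ge0$ and*

$$\sqrt\varphi\le3n\sigma+\Lambda^{-3}\|y-z_U^*\|, \tag{13}$$

$$\|y^{\rm new}-z_U^*\|\le\frac7\delta\big(\sqrt\varphi+4n\sigma\big). \tag{14}$$

**Proof.** The anchor is correct, so $\hat Aw(z^*_{\hat U})=\hat b$. Also $\Phi\ge0$ on the nonnegative orthant, which contains all the iterates.

*A sparse comparison point.* Let $K$ consist of $k$ indices of $U$ with largest $|z_i^*|$. Let $\bar z\in\mathbb R^{\hat U}$ equal $z^*$ on $K\cup(\hat U\setminus U)$ and zero elsewhere, and put $\bar w=w(\bar z)$. Then $\|\bar z-z^*_{\hat U}\|\le\sqrt n\,\sigma$ and $\beta(\bar w)=0$. Since $\|\hat A\|\le2\sqrt n$,

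$$\Phi(\bar w)=2\|\hat A\bar w-\hat b\|^2\le8n^2\sigma^2. \tag{15}$$

Let $\hat k$ be the size of the anchor. The point $\bar w$ and all the iterates are supported on $W_T\cup K$. This set has at most $\hat k+(T+2)k$ elements. If the anchor is $\ell$ levels up, this is at most $2\hat k$. Otherwise the anchor is the root, where every vector is $2\hat k$-sparse. In both cases (10) applies to $\hat A$ and every $h$ supported on $W_T\cup K$.

The quadratic part of $\Phi$ is $Q(h)=2\|\hat Ah\|^2+\gamma\beta(h)$. As $|\beta(h)|\le\|h\|^2/2$, for all such $h$ we have

$$\alpha\|h\|^2\le Q(h)\le5\|h\|^2. \tag{16}$$

*Progress of one step.* Let $g=\nabla\Phi(w^t)$ and

$$\psi(w)=g^T(w-w^t)+5\|w-w^t\|^2.$$

This function is separable, and its minimizer on the nonnegative orthant is the vector $p$ of the refinement. At an index outside $W_t$, the vector $w^t$ vanishes. Changing that pair of entries from zero to the corresponding pair of $p$ lowers $\psi$ by five times the squared norm of the latter. Hence $w^{t+1}$ minimizes $\psi$ among all $w\ge0$ whose support has at most $k$ indices outside $W_t$.

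Put $h=\bar w-w^t$ and $\tau=\alpha/5$. The point $w^t+\tau h$ is one of these competitors, because $\hat U\setminus U\subseteq W_t$. By (16),

$$g^Th=\Phi(\bar w)-\Phi(w^t)-Q(h)\le\Phi(\bar w)-\Phi(w^t)-\alpha\|h\|^2.$$

Using (16) again, together with $5\tau^2=\tau\alpha$, we find

$$\Phi(w^{t+1})-\Phi(w^t)\le\psi(w^{t+1})\le\psi(w^t+\tau h)\le\tau\big(\Phi(\bar w)-\Phi(w^t)\big).$$

Thus $\Phi(w^{t+1})-\Phi(\bar w)\le(1-\tau)(\Phi(w^t)-\Phi(\bar w))$. By the choice of $T$,

$$\varphi\le\Phi(\bar w)+\Lambda^{-2D-7}\Phi(w^0). \tag{17}$$

*The starting value.* Put $E=\|y-z_U^*\|$, and let $y'$ be the truncation of $y$ to its $k$ largest entries. Since $\bar z_U$ has at most $k$ nonzero entries,

$$\|y'-y\|\le\|\bar z_U-y\|\le E+\sqrt n\,\sigma.$$

So $\|y'-z_U^*\|\le2E+\sqrt n\,\sigma$. At most $D$ lifts follow. By Lemma 3.1 and $\beta(w^0)=0$,

$$\Phi(w^0)\le8n\Lambda^{2D}(2E+\sqrt n\,\sigma)^2\le\Lambda^{2D}(64nE^2+16n^2\sigma^2).$$

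With (15), (17) and $\Lambda\ge64n$, this gives $\varphi\le9n^2\sigma^2+\Lambda^{-6}E^2$, which proves (13).

*The error bound.* Both $w^{\rm fin}$ and $\bar w$ are nonnegative, and $\beta(\bar w)=0$. Expanding the product therefore gives $\beta(w^{\rm fin}-\bar w)\le\beta(w^{\rm fin})$. By (10),

$$\begin{aligned}\alpha\|w^{\rm fin}-\bar w\|^2&\le\|\hat A(w^{\rm fin}-\bar w)\|^2+\gamma\beta(w^{\rm fin})\\&\le2\|\hat Aw^{\rm fin}-\hat b\|^2+2\|\hat A\bar w-\hat b\|^2+\gamma\beta(w^{\rm fin})=\varphi+\Phi(\bar w).\end{aligned}$$

Finally,

$$\|y^{\rm new}-z_U^*\|\le\sqrt2\,\|w^{\rm fin}-\bar w\|+\sqrt n\,\sigma.$$

Since $\sqrt{2/\alpha}\le7/\delta$, inequality (14) follows from (15). ∎

**Lemma 3.3** *At a correct node of size $k$, Algorithm A returns a vector $y^{\rm out}$ with*

$$\|y^{\rm out}-z_U^*\|\le\Lambda\sigma_k(U). \tag{18}$$

**Proof.** We use induction on $k$. The zero vector used in Steps 1 and 4 when $k=1$ plays the role of an output of size $0$. It satisfies (18), because $\|z_U^*\|\le\sqrt n\,\sigma_0(U)$ for every $U$.

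Put $j=\lfloor k/2\rfloor$, and abbreviate $\sigma_j=\sigma_j(U)$ and $\sigma_k=\sigma_k(U)$. It suffices to prove

$$\min\{\sqrt{\varphi_1},\sqrt{\varphi_2}\}\le4n\sigma_k. \tag{19}$$

Indeed, (14) then bounds the error of the vector chosen in Step 6 by $56n\sigma_k/\delta\le\Lambda\sigma_k$.

The elimination in Step 1 is empty and hence correct. By induction, the vector produced there has error at most $\Lambda\sigma_j$. By (13),

$$\sqrt{\varphi_1}\le3n\sigma_k+\Lambda^{-2}\sigma_j. \tag{20}$$

If $\sigma_j\le\Lambda^2\sigma_k$, then (20) gives (19), whatever happens in Steps 3–5.

Suppose now that $\sigma_j>\Lambda^2\sigma_k$. From (14) and (20),

$$\|y^1-z_U^*\|\le\frac7\delta\big(7n\sigma_k+\Lambda^{-2}\sigma_j\big)\le\Lambda\sigma_k+\Lambda^{-1}\sigma_j\le\sigma_j/4.$$

At least $j+1\ge\lceil k/2\rceil$ indices of $U$ have $|z_i^*|\ge\sigma_j$, and these have $|y_i^1|\ge3\sigma_j/4$. So every $i\in P$ has $|y_i^1|\ge3\sigma_j/4$. Consequently

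$$\chi_iz_i^*\ge\sigma_j/2>\sigma_k\qquad(i\in P),$$

and the elimination in Step 3 is correct.

At most $k$ indices of $U$ have $|z_i^*|>\sigma_k$, and $\lceil k/2\rceil$ of them have been removed. At most $j$ remain, which means that $\sigma_j(U')\le\sigma_k$. By induction, the vector of Step 4 has error at most $\Lambda\sigma_k$. By Lemma 3.1, its lift has error at most $\Lambda^2\sigma_k$. Now (13) gives

$$\sqrt{\varphi_2}\le3n\sigma_k+\Lambda^{-1}\sigma_k\le4n\sigma_k,$$

which proves (19). ∎

**Theorem 3.4** *Under H2.1, a run returns $z^*$ exactly with probability at least $1/2$.*

**Proof.** The root is correct, has size $n$, and satisfies $\sigma_n(\{1,\dots,n\})=0$. Apply Lemmas 2.2 and 3.3. ∎

## IV. The Arithmetic Cost

**Theorem 4.1** *Under H2.1 and H2.2, every run takes*

$$O\big(n^\omega+\delta^{-4}n^2\log^{10}(n/\delta)\big)$$

*operations. The Main Theorem follows.*

**Proof.** We have $k_d\le r_d=O(n)$ and $r_{d+1}=O(r_d)$.

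Consider an elimination at depth $d$. Forming $B^TB$ costs $O(r_d^\omega)$. The same bound covers its inversion by recursive Schur complements [7]. For a positive semidefinite matrix, that recursion meets a zero pivot exactly when the matrix is singular.

The remaining products have two dimensions of order at most $r_d$ and one of order at most $n$. Split into square blocks, they cost $O(nr_d^{\omega-1})$. There are at most $2^d$ nodes of depth $d$. Since $\omega>2$, all eliminations together cost

$$O\Big(\sum_{d=0}^D2^dnr_d^{\omega-1}\Big)=O\Big(n^\omega\sum_{d\ge0}(d+1)^{10}\,2^{-(\omega-2)d}\Big)=O(n^\omega).$$

Now consider a refinement at a node of size $k$. Its anchor has size $\hat k\le2^\ell k=O(Tk)$, and hence has $O(D^5Tk)$ rows. One gradient of $\Phi$, together with the selection of indices, costs $O(D^5Tkn)$.

A lift to a node of depth $d$ costs $O(nr_d)$. The sizes along a path form a geometric sequence, so all the lifts of the refinement also cost $O(D^5Tkn)$. The same bound covers the lift in Step 5. Each node therefore spends $O(D^5T^2kn)$ operations outside its eliminations and recursive calls.

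The sizes of all nodes sum to at most $(D+1)n$, and $T=O(\delta^{-2}D\log(n/\delta))$. The total is

$$O(D^6T^2n^2)=O\big(\delta^{-4}n^2\log^{10}(n/\delta)\big).$$

Testing (5) costs $O(n^2)$, and only $z^*$ passes the test. By Theorem 3.4, the expected number of runs is at most two. ∎

**Theorem 4.2** *Assume H2.2. Let $n\ge2$ and $0<\mu\le L$ be given, and put $\kappa=L/\mu$. Each of the following problems can be solved exactly within the stated expected number of operations.*

*1) Problem (4) with $M$ symmetric and $\mu I\preceq M\preceq LI$:*

$$O\big(n^\omega+\kappa^2n^2\log^{10}(n\kappa)\big).$$

*2) Problem (4) with $\|M\|\le L$ and $v^TMv\ge\mu\|v\|^2$ for all $v$:*

$$O\big(n^\omega+\kappa^4n^2\log^{10}(n\kappa)\big).$$

*3) The minimization of $\frac12x^TMx+q^Tx$ over a nonempty bounded box, with $M$ as in 1): the bound in 2).*

**Proof.** Dividing $M$ and $q$ by the same positive number does not change $\lambda$. Having done so, put $z=\lambda-(M\lambda+q)$. Problem (4) says that $\lambda=z^+$ and $z^-=Mz^++q$. This is equivalent to $z+R|z|=c$ with

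$$R=(I+M)^{-1}(M-I),\qquad c=-2(I+M)^{-1}q.$$

These data cost $O(n^\omega)$ operations.

1) Divide by $\sqrt{\mu L}$. Every eigenvalue $\xi$ of $M$ then lies in $[\kappa^{-1/2},\kappa^{1/2}]$, and

$$1-\frac{|\xi-1|}{\xi+1}=\frac{2\min\{\xi,1\}}{1+\xi}\ge\min\{\xi,1/\xi\}\ge\kappa^{-1/2}.$$

So we may take $\delta=\kappa^{-1/2}$.

2) Divide by $L$. For $v=(I+M)u$ we have $Rv=(M-I)u$ and $\|v\|\le2\|u\|$. Hence

$$\|v\|^2-\|Rv\|^2=4u^TMu\ge\|v\|^2/\kappa.$$

So we may take $\delta=1/(2\kappa)$.

3) Translate the box to $0\le x\le u$. Put $G=I-M/L$ and $\theta=1-1/(2\kappa)$, so that $\|G\|\le\theta^2$. The minimizer is characterized by

$$x=u-\big(u-(Gx-q/L)^+\big)^+.$$

With $p=u-x$ and $y=\theta^{-1}(Gx-q/L)^+$, this becomes

$$\begin{pmatrix}y\\p\end{pmatrix}=\left(Z\begin{pmatrix}y\\p\end{pmatrix}+\begin{pmatrix}\theta^{-1}(Gu-q/L)\\u\end{pmatrix}\right)^+,\qquad Z=\begin{pmatrix}0&-\theta^{-1}G\\-\theta I&0\end{pmatrix}.$$

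This is a problem (4) of order $2n$ with matrix $I-Z$. Since $\|Z\|\le\theta$, part 2) applies with constants $1/(2\kappa)$ and $2$ in place of $\mu$ and $L$. ∎

The linear system $Mv=p$ is a special case of 1) and 2). With $\rho=\|p\|/\mu$ and $q=-p-\rho M\mathbf 1$, the solution of (4) is $M^{-1}p+\rho\mathbf 1$. Any further improvement for bounded $\kappa$ would therefore also speed up the exact solution of well-conditioned linear systems.

## V. Application to the SQP Sub-Problem

We make the following assumption on (2).

**H5.1** The numbers $0<a_1\le a_2$ and $\varepsilon\in(0,1]$ are given. The matrix $H$ is symmetric with $a_1I\preceq H\preceq a_2I$. The gradients $\nabla g_j(x)$, $j\in J$, are nonzero. The matrix $N$ with columns $\nabla g_j(x)/\|\nabla g_j(x)\|$, $j\in J$, satisfies $\det(N^TN)\ge\varepsilon$.

The condition on $H$ is the one imposed in [1]. The last condition is the determinant test of [1], applied to normalized gradients. It follows from the unnormalized test whenever the gradients have norm at most one.

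**Lemma 5.1** *Under H5.1, the eigenvalues of $M=N^TH^{-1}N$ lie in*

$$\Big[\frac{\varepsilon}{e\,a_2},\ \frac{2\ln(2/\varepsilon)}{a_1}\Big].$$

**Proof.** Let $\xi_i$ be the eigenvalues of $N^TN$. Its diagonal entries equal one, so

$$\sum_i(\xi_i-1-\ln\xi_i)=-\ln\det(N^TN)\le\ln(1/\varepsilon).$$

Every term is nonnegative, so every term is at most $\ln(1/\varepsilon)$. Dropping $\xi_i$ gives $\xi_i\ge\varepsilon/e$. The inequality $\ln\xi\le\ln2+\xi/2-1$ gives $\xi_i\le2\ln(2/\varepsilon)$. Now use $a_2^{-1}N^TN\preceq M\preceq a_1^{-1}N^TN$. ∎

**Theorem 5.2** *Assume H2.2 and H5.1, let $n\ge2$, and put*

$$\kappa=\frac{2e\,a_2\ln(2/\varepsilon)}{a_1\varepsilon}.$$

*The exact solution of (2), its multipliers and its active set can be computed in an expected $O(n^\omega+\kappa^2n^2\log^{10}(n\kappa))$ operations. For fixed $a_2/a_1$ and $\varepsilon$, this is $O(n^\omega)$.*

**Proof.** The columns of $N$ are independent, so $|J|\le n$ and (2) is feasible. Let $\bar g$ have entries $g_j(x)/\|\nabla g_j(x)\|$. The KKT conditions for the normalized constraints say that

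$$d=-H^{-1}(\nabla f(x)+N\lambda),$$

where $\lambda$ solves (4) with $M=N^TH^{-1}N$ and $q=N^TH^{-1}\nabla f(x)-\bar g$. These data cost $O(n^\omega)$ operations. The case $|J|\le1$ is immediate. Otherwise apply Lemma 5.1 and Theorem 4.2 1). The last assertion holds because $\omega>2$. ∎

The computed direction is the exact solution of (2). An SQP method built on (2) therefore generates the same iterates with this solver, and keeps its convergence theory. The cost bound does not deteriorate as multipliers or slacks approach zero.

One might hope to prove Theorem 5.2 by solving (3) a few times with well-chosen working sets. The next result shows that this is unlikely.

**Proposition 5.3** *Consider $\min\{q^Td+\frac12d^THd:\ d\ge0\}$ with rational data and $\frac23I\preceq H\preceq\frac43I$. Deciding whether the last coordinate of its solution is positive is P-hard under NC reductions. These problems satisfy H5.1 with $\varepsilon=1$ and $a_2/a_1=2$.*

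**Proof.** Take a graph on $\{1,\dots,n\}$. Its lexicographically first maximal independent set $\mathcal I$ contains $i$ exactly when no neighbor $j<i$ belongs to $\mathcal I$. Deciding whether $n\in\mathcal I$ is P-complete [23].

Let $\rho$ be the largest power of two not exceeding $1/(3n)$, and put $\tau=\rho/2$. Let $H$ be the identity plus $\rho$ times the adjacency matrix, and let $q_i=-\tau^i$. The eigenvalues of $H$ lie in $[2/3,4/3]$, and the data can be written down in NC. The solution satisfies

$$d_i=\Big(\tau^i-\rho\sum_{j\sim i}d_j\Big)^+,$$

so $0\le d_i\le\tau^i$.

We claim that $d_i\ge\tau^i/2$ for $i\in\mathcal I$ and $d_i=0$ otherwise, and argue by induction on $i$. If $i\in\mathcal I$, its earlier neighbors contribute nothing. Its later neighbors contribute at most $\rho\sum_{j>i}\tau^j\le\tau^i/2$. If $i\notin\mathcal I$, an earlier neighbor in $\mathcal I$ contributes at least $\rho\tau^{i-1}/2=\tau^i$. This proves the claim. ∎

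Rational linear systems can be solved in NC [24]. Thus, unless P = NC, these sub-problems cannot be solved by polylogarithmically many rounds of equality constrained problems of polynomial bit size, with NC computations between rounds.

## VI. Conclusion

Under fixed Hessian bounds and a fixed threshold in the normalized determinant test, the inequality constrained SQP sub-problem can be solved exactly in $O(n^\omega)$ expected operations. This is the best bound known for its equality constrained substitute. Unless P = NC, the two problems still differ in parallel complexity.

The result counts exact real operations and uses randomization. We claim neither a bit complexity bound nor numerical stability. The constants are large, and no numerical experiments were performed. It remains open whether the randomization can be removed, and whether the polynomial dependence on $\kappa$ can be made logarithmic while keeping the exponent $\omega$.
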